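\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Largest eigenvalues for multivariate GARCH processes]{Largest eigenvalues of sample covariance matrices of multivariate GARCH processes: outliers, Gaussian and Tracy--Widom limits}
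\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ observations of a $p$-dimensional scalar BEKK--GARCH$(1,1)$ process with Gaussian noise and identity covariance, where $p/n\to\gamma\in(0,\infty)$. The coefficients are $a=\theta/W$ and $b=1-1/W$, with $\theta\in(0,1)$ fixed, $W\to\infty$ and $W=o(n)$. The largest sample eigenvalues undergo two transitions in the memory $W$. If $(\log n)/W\to\beta$, they converge to the edge of the limiting spectrum exactly when $\beta$ does not exceed an explicit constant $\beta_*$. For finite $\beta>\beta_*$ there are polynomially many outliers, and we locate them. For $\beta<\beta_*$ the fluctuations are Gaussian if $W\ll n^{1/3}$, Tracy--Widom if $W\gg n^{1/3}$, and a convolution of the two in between.
\end{abstract}
\keywords{Random matrix theory, sample covariance matrix, largest eigenvalue, multivariate GARCH, Tracy--Widom law, random band matrix, large deviations}
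\maketitle

\section{Introduction}

Principal component analysis reads a large eigenvalue of a sample covariance matrix as the sign of a common factor. To judge what is large, one has to know how the leading eigenvalues behave when no factor is present. Let $\bX$ be the $p\times n$ data matrix and let $p/n\to\gamma$. For independent standard normal entries, the largest eigenvalue of $n^{-1}\bX\bX^\T$ tends to $(1+\sqrt\gamma)^2$ and has Tracy--Widom fluctuations of order $n^{-2/3}$ \cite{Joh}. Financial returns are nearly uncorrelated in time, but their volatility depends on past returns, so this benchmark is in doubt.

Davis and Pfaffel \cite{DP}, building on \cite{DPS}, raised the question for non-linear time series. They obtained Poisson limits for the largest eigenvalues when the rows of $\bX$ are independent GARCH or stochastic volatility processes with infinite variance. Heiny and Mikosch \cite{HM} treated stochastic volatility fields with tail index below four. For light tails, local laws and Tracy--Widom limits are now available for independent vectors with non-linearly dependent coordinates \cite{FMPW,CL}. These results do not apply to multivariate GARCH models, where each observation feeds back into the whole conditional covariance matrix and neither the rows nor the columns of $\bX$ are independent.

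The basic model of this kind is the scalar BEKK process of Engle and Kroner \cite{EK},
\begin{equation}\label{model}
X_t=H_t^{1/2}Z_t,\qquad H_{t+1}=(1-a-b)I+aX_tX_t^\T+bH_t .
\end{equation}
In applications $a$ is small and $b$ is close to one \cite{ELW}. Ding and Zheng \cite{DZ} let $a$ and $b$ depend on the dimension. They gave a condition under which the Marchenko--Pastur law survives, and showed that otherwise the spectral distribution has a larger second moment. We are not aware of a limit theorem for the largest eigenvalues in the latter case, which they call non-reducible.

We prove such theorems for standard Gaussian noise $Z_t$, under the assumption
\begin{equation}\label{regime}
a=\frac\theta W,\quad b=1-\frac1W,\quad \theta\in(0,1)\text{ fixed},\quad W\to\infty,\quad \frac Wn\to0,\quad \frac pn\to\gamma\in(0,\infty).
\end{equation}
This regime is non-reducible, and $W=W_n$ is the memory of the volatility. Suppose that $(\log n)/W\to\beta$. We find an explicit constant $\beta_*=\beta_*(\theta,\gamma)\in(0,\infty)$ with the following properties.
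\begin{itemize}
\item If $\beta_*<\beta<\infty$, a positive power of $n$ eigenvalues lie beyond the limiting spectrum, although the population covariance is the identity. We determine their positions.
\item If $\beta<\beta_*$ and $W\ll n^{1/3}$, the largest eigenvalue converges to the edge of the limiting spectrum and has Gaussian fluctuations of order $(nW)^{-1/2}$.
\item If $W\gg n^{1/3}$, it has Tracy--Widom fluctuations of order $n^{-2/3}$. At $W\asymp n^{1/3}$ both contributions appear, and they are independent.
\end{itemize}

In Section \ref{sec model} we reduce the problem to a Wishart matrix whose population covariance is given by the inverse of a triangular random band matrix of width $W$. This uses the random coefficient form of ARCH-type models, for which see \cite{CM,PW}. Section \ref{sec ldp} contains the main step, the exact large deviation rate of the smallest singular value of the band matrix. We apply it to the location of the eigenvalues in Section \ref{sec location} and to their fluctuations in Section \ref{sec fluct}.

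Several ideas have antecedents elsewhere. The role of the scale $\log n$ for the norm of a band matrix is known \cite{Sod,BvH}, and a sharp threshold on that scale was found for Erd\H os--R\'enyi graphs in \cite{ADK}. A passage from Tracy--Widom to Gaussian fluctuations caused by a random edge occurs for sparse matrices \cite{HLY}. Tilting a random matrix by an integral over an auxiliary vector is the method of Guionnet and Husson \cite{GH}. Here the averaged integral is governed by a univariate GARCH process, and we constrain the peak of its volatility in place of the length of the vector. The rate is the action of a closed orbit, as in the physical theory of band tails \cite{ZL}.

\section{Multivariate GARCH processes and band matrices}\label{sec model}

Throughout, $(Z_t)$ is iid $N(0,I_p)$, condition \eqref{regime} holds, and $(H_t)$ is the stationary Markov chain defined by \eqref{model}. It exists and satisfies $\E H_t=I$ \cite{BFS}. Every row of $\bX=(X_1,\dots,X_n)$ is then a GARCH$(1,1)$ process. We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $n^{-1}\bX\bX^\T$. The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\HS}$. The abbreviation whp means with probability tending to one.

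Put $\psi_k=ab^{k-1}$ for $k\ge1$, so that $\sum_k\psi_k=\theta$. Take iid standard normal variables $\xi_{ts}$, and let
\[
L_{ts}=\sqrt{\psi_{t-s}}\,\xi_{ts}\quad(s<t),\qquad L_{ts}=0\quad(s\ge t).
\]
Let $m=\lceil 20(1-\theta)^{-1}W\log n\rceil$, and let $B$ be the restriction of $I-L$ to $\cI=\{1-m,\dots,n\}$. Finally, let $T$ be the submatrix of $(B^\T B)^{-1}$ indexed by $\{1,\dots,n\}$, with eigenvalues $\tau_1\ge\dots\ge\tau_n$.

\begin{lemma}\label{lem rep}
One can realize $\bX$ together with $L$ and a $p\times n$ standard Gaussian matrix $G$, independent of $L$, in such a way that
\[
\max_i\big|\lambda_i-(1-\theta)\lambda_i(n^{-1}GTG^\T)\big|=o_P(n^{-1}).
\]
\end{lemma}

\begin{proof}
Let $t_0=1-m$. Iterating \eqref{model} shows that $R=H_{t_0}-(1-\theta)I\ge0$ and that
\[
H_t=(1-\theta)I+b^{t-t_0}R+\sum_{s=t_0}^{t-1}\psi_{t-s}X_sX_s^\T,\qquad t\ge t_0 .
\]
Take $R$, $L$ and standard normal vectors $g_t,g_t'$ independent, and define
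\[
X_t=\sqrt{1-\theta}\,g_t+b^{(t-t_0)/2}R^{1/2}g_t'+\sum_{s=t_0}^{t-1}L_{ts}X_s .
\]
Given the past, this vector is $N(0,H_t)$, so the process has the right law. The recursion is solved by applying $B^{-1}$ in the time index. Given $L$, the contribution of $(g_t)$ to $\bX$ has independent $N(0,(1-\theta)T)$ rows, and so it equals $\sqrt{1-\theta}\,GT^{1/2}$.

For $t>s$ we have $\E(B^{-1})_{ts}^2=\sum_{r<t}\psi_{t-r}\E(B^{-1})_{rs}^2$, which gives
\begin{equation}\label{decay}
\E(B^{-1})_{ts}^2=a(a+b)^{t-s-1}.
\end{equation}
Hence the contribution of $(g_t')$ has expected squared Hilbert--Schmidt norm at most $pn(n+m)(a+b)^m=O(n^{-10})$. Since $\|\bX\|=O_P(n)$, Weyl's inequality finishes the proof.
\end{proof}

The bulk of the spectrum of $B$ is described by the function
\[
\phi(h)=\frac1{h^2}-\frac{\theta}{h(h-1)},\qquad h>1 .
\]
It increases from $-\infty$ to its maximum $x_0=\phi(h_0)>0$ and then decreases to $0$. Its only critical point is $h_0=(4-\theta+\sqrt{\theta^2+8\theta})/(4-4\theta)$. For $x<x_0$ let $\hl=\hl(x)$ be the solution of $\phi(h)=x$ in $(1,h_0)$, and put
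\[
u(x)=\frac{\hl-1}{\theta},\qquad r(h)=\frac{h-1}{\theta h},\qquad
U(h)=\frac{x(h-1)}\theta-r(h)+1+\log r(h),\qquad \cE=U(\hl).
\]
Note that $U'(h)=(x-\phi(h))/\theta$.

\begin{lemma}\label{lem bulk}
Let $L_N$ be $N\times N$ matrices with independent centred Gaussian entries whose variances tend to zero uniformly. Suppose that the row and column sums of the variances are at most $\theta$ and that their average tends to $\theta$. Then the spectral distribution of $(I-L_N)^\T(I-L_N)$ converges, in probability and in expected moments, to a compactly supported law $\varrho$ on $[x_0,\infty)$, and
\begin{equation}\label{stieltjes}
\int\frac{\varrho(ds)}{s-x}=u(x),\qquad \int\log(s-x)\,\varrho(ds)=-\cE,\qquad x<x_0 .
\end{equation}
The spectral distribution of $T$ converges in probability to the image $\nu$ of $\varrho$ under $s\mapsto1/s$.
\end{lemma}

\begin{proof}
Wick's formula writes the expected normalized trace of a word in $L_N,L_N^\T$ as a sum over connected multigraphs, with a variance attached to each edge. Graphs with a cycle contribute $o(1)$. A tree with $k$ edges contributes $\theta^k+o(1)$, as one sees by summing out its leaves. The same expansion shows that the variance of the normalized trace tends to zero. The limit is therefore the same as for constant variances $\theta/N$.

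In that case the Stieltjes transform solves $1/u=(1+\theta u)^{-1}-x(1+\theta u)$; see \cite{Bai}. This equation says $\phi(1+\theta u)=x$, which proves the first identity for $x<0$. Since $u$ is analytic on $(-\infty,x_0)$, the law $\varrho$ has no mass there and the identity extends. Both sides of the second identity have derivative $-u(x)$, and both equal $\log|x|+o(1)$ as $x\to-\infty$.

Let $B_n$ be the restriction of $B$ to $\{1,\dots,n\}$. By triangularity and \eqref{decay}, the matrix $T-(B_n^\T B_n)^{-1}$ is positive semidefinite with expected trace at most $a/(1-a-b)^2=o(n)$. This gives the last claim.
\end{proof}

We shall also use the following bound, which combines \cite[Theorem 3.1]{BvH} with Gaussian concentration. Let $Y$ be an $N\times N$ matrix with independent centred Gaussian entries. If the variances are at most $s_*^2$ and their row and column sums are at most $s^2$, then
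\begin{equation}\label{norm}
\P\big(\|Y\|>C(s+s_*\sqrt{\log N})+t\big)\le e^{-t^2/(2s_*^2)},\qquad t>0,
\end{equation}
with a universal constant $C$.

\section{Large deviations of the smallest singular value}\label{sec ldp}

Let $0<x<x_0$ and put
\[
e(h)=\cE-U(h)=\frac1\theta\int_{\hl}^h(\phi(z)-x)\,dz .
\]
This function has exactly one zero $\hu>\hl$, and it is non-negative on $(1,\hu]$. On that interval let $w_-(h)\le1\le w_+(h)$ be the solutions of $w-1-\log w=e(h)$. Our rate function is
\begin{equation}\label{rate}
J(x)=\frac12\int_{\hl}^{\hu}\frac{w_+(h)-w_-(h)}{h-1}\,dh .
\end{equation}
When $x$ decreases, the interval $[\hl,\hu]$ and the integrand both grow. Thus $J$ is continuous and strictly decreasing. The interval shrinks to a point as $x\uparrow x_0$, and we set $J(x_0)=0$. We have $J(0+)=\infty$ because $\int^\infty dh/(h-1)$ diverges.

We first work on the circle $\mathbb Z/\ell\mathbb Z$, where $\ell/W\to K\ge1$. Let $\tilde L$ have independent centred Gaussian entries with variances $\sum_{k\equiv t-s}\psi_k$, and let $\tilde B=I-\tilde L$. These variances are at most $2/W$ for large $W$, and all their row and column sums equal $\theta$.

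\begin{theorem}\label{thm ldp}
For every $x\in(0,x_0)$, the smallest singular value of $\tilde B$ satisfies
\[
\lim_{K\to\infty}\limsup_{W\to\infty}\Big|\frac1W\log\P\big(s_{\min}(\tilde B)^2\le x\big)+J(x)\Big|=0 .
\]
\end{theorem}

\begin{proof}
Write $J=J(x)$. The constants $c,C>0$ depend only on $x$ and $\theta$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $W\to\infty$ with all other parameters fixed. Put $A=\tilde B^\T\tilde B-xI$ and
\[
\cZ(D)=e^{-\ell\cE/2}(2\pi)^{-\ell/2}\int_De^{-y^\T Ay/2}\,dy,\qquad D\subseteq\R^\ell .
\]
Extend $y\in\R^\ell$ periodically and let $h_t=h_t(y)=1+\sum_{k\ge1}\psi_ky_{t-k}^2$. Then
\begin{equation}\label{garch}
h_{t+1}=h_t+W^{-1}(1-h_t+\theta y_t^2).
\end{equation}
Each $(h_t-1)^{1/2}$ is a norm in $y$, bounded by $\sqrt{2/W}\,|y|$. Moreover $\theta|y|^2=\sum_{t=1}^\ell(h_t-1)$, so $|y|^2\le C\ell$ whenever $\max_th_t\le\hu$. The variables $(\tilde Ly)_t$ are independent $N(0,h_t-1)$. Therefore
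\begin{equation}\label{annealed}
\E\cZ(D)=\int_D\prod_{t=1}^\ell e^{(xy_t^2-\cE)/2}\,\frac{e^{-y_t^2/(2h_t)}}{\sqrt{2\pi h_t}}\,dy .
\end{equation}
For small $\eps>0$ define
\begin{align*}
D_\eps&=\{\min\nolimits_th_t\le\hl+\eps,\ \ \hu-\eps\le\max\nolimits_th_t\le\hu\},\\
D_\eps'&=D_{2\eps}\cap\{\max\nolimits_th_t\le\hu-\eps\},\\
D_\eps''&=\{\hl+\eps\le h_t\le\hu-\eps\text{ for all }t\}.
\end{align*}
In Steps 1--3 we show that
\begin{align}
\E\cZ(D_\eps)&\le e^{-W(J-C\eps^{3/2})+o(W)},\qquad \E\cZ(D''_\eps)\le e^{-c\eps^2KW+o(W)},\label{upper}\\
\E\cZ(D'_\eps)&\ge e^{-W(J+CK\eps^2)+o(W)}\qquad\text{if }K\ge C\log(1/\eps).\label{lower}
\end{align}
Steps 4--6 deduce the theorem from these estimates.

\smallskip
\emph{Step 1: the Hamiltonian.} For $h\ge1$ and $h(x+\theta q)<1$ let
\[
\cH(h,q)=q(1-h)-\log\big(1-h(x+\theta q)\big).
\]
For $h>1$, the substitution $w=r(h)(1-h(x+\theta q))$ gives
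\[
\cH(h,q)=U(h)+w-1-\log w .
\]
On $[\hl,\hu]$ let $q_+(h)$, $q_0(h)$, $q_-(h)$ correspond to $w=w_-(h)$, $1$, $w_+(h)$, respectively. On $[1,\hl]$ define all three to be the largest root of $\cH(h,\cdot)=\cE$. These functions are continuous on $[1,\hu]$, and $\cH(h,q_\pm(h))=\cE$. On $[\hl,\hu]$ we have
\[
\cH(h,q_0(h))=\cE-e(h),\qquad q_+-q_-=\frac{w_+-w_-}{h-1}.
\]
In particular $\int_1^{\hu}(q_+-q_-)=2J$. Since $\phi'(\hl)>0$ and $\phi(\hu)<x$,
\begin{equation}\label{shape}
|w_\pm(h)-1|\asymp\sqrt{e(h)}\asymp(h-\hl)(\hu-h)^{1/2}\qquad\text{on }[\hl,\hu].
\end{equation}

\smallskip
\emph{Step 2: proof of \eqref{upper}.} Let $q$ be one of $q_+,q_0,q_-$. Let $\zeta\sim N(0,h)$ and $h'=h+(1-h+\theta\zeta^2)/W$. We claim that, uniformly in $h\in[1,\hu]$,
\begin{equation}\label{onestep}
\E\Big[\exp\Big(\frac{x\zeta^2}2+\frac W2\int_h^{h'}q\Big);\ h'\le\hu\Big]\le\exp\Big(\frac12\cH(h,q(h))+o(1)\Big).
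\end{equation}
Indeed, $W\int_h^{h'}q=\bar q\,(1-h+\theta\zeta^2)$, where $\bar q$ is the average of $q$ between $h$ and $h'$. For bounded $\zeta$ we have $\bar q\to q(h)$ uniformly. By compactness $x+\theta q(z)\le1/z-2c$ on $[1,\hu]$, and $h'\ge h-C/W$. Hence $x+\theta\bar q\le1/h-c$ for large $W$, whatever the size of $\zeta$. The integrand is thus dominated by a fixed Gaussian function, and \eqref{onestep} follows by evaluating the limiting Gaussian integral.

Split $D_\eps$ according to the times at which $h_t$ is minimal and maximal. By rotation we may take these to be $1$ and $t^*$. Split further according to the value $\eta$ obtained by rounding $h_1$ down to the grid $1+W^{-2}\mathbb Z$. There are only polynomially many pieces.

Let $h^\eta_t$ solve \eqref{garch} with $h_1^\eta=\eta$. Then $0\le h_t-h_t^\eta\le W^{-2}$ on the piece, so replacing $h_t$ by $h_t^\eta$ in \eqref{annealed} changes the integrand by a factor $1+o(1)$. After this replacement the Gaussian factors form the density of a Markov chain. Use $q_+$ for $t<t^*$ and $q_-$ for $t\ge t^*$. On the piece, \eqref{shape} gives
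\[
\sum_{t=1}^\ell\int_{h^\eta_t}^{h^\eta_{t+1}}q=\int_{\min h_t}^{\max h_t}(q_+-q_-)+o(1)\ge2J-C\eps^{3/2}+o(1).
\]
Applying \eqref{onestep} successively for $t=\ell,\dots,1$ yields the first bound in \eqref{upper}. For $D_\eps''$ use $q_0$ at all times. The sum above is then $o(1)$, while $\cH-\cE\le-c\eps^2$ at every step. This yields the second bound.

\smallskip
\emph{Step 3: proof of \eqref{lower}.} Define a $K$-periodic path $\mathsf h$ by $\dot{\mathsf h}=(\mathsf h-1)(1/w-1)$ as follows. It rises from $\hl+\eps$ to $\hu-3\eps/2$ with $w=w_-(\mathsf h)$, returns with $w=w_+(\mathsf h)$, and then rests with $w=1$. By \eqref{shape} the round trip takes time at most $C\log(1/\eps)$. Let $q$ be the corresponding value $q_+,q_-$ or $q_0$, and put
\[
\varsigma=\frac{\mathsf h-1}{\theta w}=\frac{\mathsf h}{1-\mathsf h(x+\theta q)},\qquad\text{so that}\qquad\dot{\mathsf h}=1-\mathsf h+\theta\varsigma .
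\]
The function $\varsigma$ is piecewise continuous and bounded away from $0$ and $\infty$.

Take independent $y_t\sim N(0,\varsigma(Kt/\ell))$, $1\le t\le\ell$. The quantities $h_t-1$ and $\mathsf h-1$ are exponential moving averages of $\theta y^2$ and $\theta\varsigma$. Bernstein's inequality gives $\max_t|h_t-\mathsf h(Kt/\ell)|\to0$ in probability, and so $y\in D'_\eps$ whp. Consider the logarithm of the ratio of the integrand in \eqref{annealed} to the density of $y$. Divided by $W$, it converges in probability to
\[
\frac12\int_0^K\Big(x\varsigma-\cE-\frac{\varsigma}{\mathsf h}+1+\log\frac\varsigma{\mathsf h}\Big)
=\frac12\int_0^K\big(\cH(\mathsf h,q)-\cE-q\dot{\mathsf h}\big)\ge-J-\frac K2e(\hl+\eps).
\]
This proves \eqref{lower}.

\smallskip
\emph{Step 4: concentration of the bulk.} Fix $0<\iota<x_0-x$. Let $A_\iota=\max(A,\iota)$ in the sense of functional calculus, and let $\mu=N(0,A_\iota^{-1})$. Consider
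\[
W^{-1}\log\det A_\iota\qquad\text{and}\qquad\int h_t\,d\mu=1+\sum_{k\ge1}\psi_k(A_\iota^{-1})_{t-k,t-k}.
\]
Up to a constant, each has the form $W^{-1}\tr\Delta f((\tilde B^\T\tilde B)^{1/2})$, with $f$ Lipschitz and $\Delta$ diagonal of norm at most $2$. The map $\tilde B\mapsto f((\tilde B^\T\tilde B)^{1/2})$ is Lipschitz in Hilbert--Schmidt norm. Hence these quantities are $O(1/W)$-Lipschitz in the underlying standard normal variables. By rotation invariance and Lemma \ref{lem bulk}, their means tend to $-K\cE$ and $\hl$.

Gaussian concentration now provides an event $\cG$ with $\P(\cG^c)\le e^{-W^{3/2}}$ on which they are all within $o(1)$ of these limits. Applying Gaussian concentration once more, to $(h_t-1)^{1/2}$ under $\mu$, we find that on $\cG$
\begin{equation}\label{good}
e^{-\ell\cE/2}(\det A_\iota)^{-1/2}=e^{o(W)},\qquad
\mu\Big(\max_th_t\ge\frac{\hl+\hu}2\Big)\le\ell e^{-c\lambda_{\min}(A_\iota)W}.
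\end{equation}

\smallskip
\emph{Step 5: the upper bound.} Let
\[
V=\{\max\nolimits_th_t\le\hu-2\eps\},\qquad V'=\{\hu-2\eps\le\max\nolimits_th_t\le\hu-\eps\}.
\]
Since $A\le A_\iota$, we get $\cZ(V)\ge e^{o(W)}$ on $\cG$ from \eqref{good}.

Suppose that $A$ has an eigenvector with non-positive eigenvalue. On every line parallel to it, the function $e^{-y^\T Ay/2}$ is convex. Such a line meets the convex set $V$ in a segment of length at most $C\sqrt\ell$. If the segment is non-degenerate, the function attains its maximum over the segment at an endpoint, and is at least as large beyond that endpoint. Beyond it the line stays in $V'$ for a length at least $c\eps\sqrt W$. Fubini's theorem gives $\cZ(V')\ge c\eps K^{-1/2}\cZ(V)$. Consequently
\[
\P(\lambda_{\min}(A)\le0)\le e^{o(W)}\,\E\cZ(V')+\P(\cG^c).
\]
Now $V'\subseteq D_{2\eps}\cup D_\eps''$. The upper bound of the theorem follows from \eqref{upper} with $\eps=K^{-1/3}$.

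\smallskip
\emph{Step 6: the lower bound.} Fix $0<\delta<x_0-x$, and take $\eps=K^{-3}$ and $\iota=\delta/K$. The Euclidean $c\eps\sqrt W$-neighbourhood of $D_\eps'$ lies in $D_{3\eps}$. We claim that on $\cG$, for large $W$,
\begin{equation}\label{dichotomy}
\cZ(D_\eps')\le e^{-c\delta\eps K^{-1/2}W}\cZ(D_{3\eps})+e^{C\delta W}\mathbf 1\{\lambda_{\min}(A)<\delta\}.
\end{equation}

Suppose first that $A\ge\delta I$. Then $\cZ$ is a multiple of $\mu$. Let $\bar\Phi$ be the standard normal tail and write $\mu(D_{3\eps})=\bar\Phi(z)$. By \eqref{good}, $z\ge c\sqrt{\delta W}$. The Gaussian isoperimetric inequality gives
\[
\mu(D'_\eps)\le\bar\Phi\big(z+c\eps\sqrt{\delta W}\big)\le e^{-c\delta\eps W}\mu(D_{3\eps}),
\]
where we used $\bar\Phi(z+t)\le e^{-zt}\bar\Phi(z)$. This implies \eqref{dichotomy}.

Suppose next that $\lambda_{\min}(A)<\delta$. Let $A_-=\max(-A,0)$, and let $\Pi_-$ project onto its range. The linear map $y\mapsto y+c\eps K^{-1/2}\Pi_-y$ sends $D_\eps'$ into $D_{3\eps}$ and has determinant at least one. It increases $-y^\T Ay/2$ by at least $c\eps K^{-1/2}y^\T A_-y$. So the part of $D'_\eps$ where $y^\T A_-y\ge\delta W$ is accounted for by the first term of \eqref{dichotomy}. On the remaining part,
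\[
y^\T Ay\ge y^\T A_\iota y-\delta W-\iota|y|^2\ge y^\T A_\iota y-C\delta W .
\]
By \eqref{good}, this part is accounted for by the second term. The claim is proved.

Take expectations in \eqref{dichotomy}. The event $\cG^c$ is negligible, since $A\ge-xI$ implies $\cZ(D_\eps')\le e^{O(W)}$. For large $K$, the gain $c\delta\eps K^{-1/2}=c\delta K^{-7/2}$ exceeds the sum of the errors $C\eps^{3/2}=CK^{-9/2}$ and $CK\eps^2=CK^{-5}$ in \eqref{upper} and \eqref{lower}. Thus the first term on the right is negligible as well, and
\[
\P\big(s_{\min}(\tilde B)^2<x+\delta\big)\ge e^{-W(J(x)+C\delta+CK^{-5})+o(W)} .
\]
To obtain the lower bound at a point $x'$, apply this with $x+\delta<x'$. Then let $K\to\infty$, $\delta\to0$ and $x\uparrow x'$, in that order.
\end{proof}

We now pass from the circle to the line. Fix an integer $M\ge2$ and let $d=\lceil MW\rceil$. Let $L'$ retain the entries of $L$ with $t-s\le d$. Cut $\mathbb Z$ into blocks of length $d$, and call a union of $M-1$ consecutive blocks a \emph{window}. For a window $Q$ put
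\[
s(Q)=\min\{|(I-L')y|:\ |y|=1,\ \operatorname{supp}y\subseteq Q\}.
\]

Let $y$ be finitely supported. One of the $M$ residue classes of blocks carries at most $|y|^2/M$ of its squared norm. Deleting this class leaves pieces supported in windows, and their images under $I-L'$ have disjoint supports. Hence
\begin{equation}\label{cut}
|(I-L')y|\ge\Big((1-M^{-1})^{1/2}\min_Qs(Q)-M^{-1/2}\|I-L'\|\Big)|y|.
\end{equation}
The minimum runs over the windows on which $y$ is not identically zero, and the norm may be restricted to vectors supported in $\operatorname{supp}y$.

\begin{corollary}\label{cor window}
For every $x\in(0,x_0)$,
\[
\lim_{M\to\infty}\limsup_{W\to\infty}\Big|\frac1W\log\P\big(s(Q)^2\le x\big)+J(x)\Big|=0 .
\]
\end{corollary}

\begin{proof}
Take the circle of length $\ell=Md$. Write $\tilde L=\tilde L'+\tilde L''$ with independent summands, where $\tilde L'$ has variances $\psi_k$ at the lags $1\le k\le d$ and vanishes elsewhere. The variances of $\tilde L''$ are at most $2e^{-M}/W$, with row and column sums at most $e^{-M}$. By \eqref{norm}, for large $M$ we have $\|I-\tilde L'\|\le2M^{1/4}$ and $\|\tilde L''\|\le M^{-1/4}$ outside an event of probability $e^{-c\sqrt MW}$.

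The circle has $M$ windows $Q_i$, and each $s(Q_i)$, defined from $\tilde L'$, has the law of $s(Q)$. Inequality \eqref{cut} also holds on the circle. Outside the exceptional event it gives $|s_{\min}(\tilde B)-\min_is(Q_i)|\le CM^{-1/4}$. Theorem \ref{thm ldp} and the continuity of $J$ yield the claim.
\end{proof}

\section{The location of the largest eigenvalues}\label{sec location}

Define
\[
\Lambda(x)=\frac\gamma x+u(x),\qquad0<x<x_0 .
\]
By \eqref{stieltjes} this function is strictly convex. We have $\Lambda(0+)=\infty$, and $\Lambda'(x_0-)=\infty$ because $\phi'(h_0)=0$. So $\Lambda$ has a unique minimizer $x_*\in(0,x_0)$. We set
\[
\lambda_+=(1-\theta)\Lambda(x_*),\qquad\beta_*=J(x_*)\in(0,\infty).
\]

We need two known facts about Wishart matrices. Let $\Sigma$ be deterministic and positive definite, of size $n'=n+o(n)$, with spectral distribution tending to $\nu$. Let $G$ be a $p\times n'$ standard Gaussian matrix and $S_\Sigma=n^{-1}G\Sigma G^\T$. Put
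\[
\Lambda_\Sigma(x)=\frac p{nx}+\frac1n\tr\Sigma(I-x\Sigma)^{-1},
\]
and let $x_\Sigma$ be its minimizer on $(0,1/\|\Sigma\|)$.
\begin{itemize}
\item[(W1)] The spectral distribution of $S_\Sigma$ converges in probability to a law $\pi$ with right endpoint $\Lambda(x_*)$, and $\gamma\int(\Lambda(x)-z)^{-1}\pi(dz)=x$ for $0<x<x_*$ \cite{SB,SC}.
\item[(W2)] If the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$ and $\limsup x_\Sigma\|\Sigma\|<1$, then for fixed $k$
\[
n^{2/3}\big(\Lambda_\Sigma''(x_\Sigma)/2\big)^{-1/3}\big(\lambda_i(S_\Sigma)-\Lambda_\Sigma(x_\Sigma)\big)_{i\le k}\stackrel{D}{\longrightarrow}(\chi_i)_{i\le k}.
\]
Here $(\chi_i)$ is the joint limit of the rescaled largest eigenvalues of the Gaussian orthogonal ensemble, so $\chi_1$ has the Tracy--Widom law. See \cite{LS}, and \cite{KY} for general $k$.
\end{itemize}
The hypothesis of (W2) holds if the spectrum of $\Sigma$ stays in a compact subset of $(0,1/x_*)$. Indeed, $\Lambda_\Sigma$ then converges to $\Lambda$ near $x_*$ with all derivatives, and so $x_\Sigma\to x_*$. We apply both facts conditionally on $L$, passing to subsequences to turn convergence in probability into almost sure convergence. In particular, $\lambda_+$ is the right endpoint of the limiting spectrum of $n^{-1}\bX\bX^\T$.

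\begin{theorem}\label{thm location}
Assume \eqref{regime} and $(\log n)/W\to\beta\in[0,\infty)$. Let $k=k_n\ge1$ satisfy $\log k/\log n\to\kappa\in[0,1)$. Then
\[
\lambda_k\stackrel P\longrightarrow
\begin{cases}
\lambda_+&\text{if }(1-\kappa)\beta\le\beta_*,\\[2pt]
(1-\theta)\Lambda\big(J^{-1}((1-\kappa)\beta)\big)>\lambda_+&\text{if }(1-\kappa)\beta>\beta_* .
\end{cases}
\]
If \eqref{regime} holds and $(\log n)/W\to\infty$, then $\lambda_1\to\infty$ in probability.
\end{theorem}

\begin{proof}
Let $\beta<\infty$ and put $\hat x=J^{-1}((1-\kappa)\beta)\in(0,x_0]$. Given $x$, call a window \emph{bad} if $s(Q)^2\le x$. Let $\hat B$ be the restriction of $I-L$ to $\hat\cI=\{1-m,\dots,n+2m\}$. By \eqref{norm}, the restrictions to $\hat\cI$ satisfy whp
\begin{equation}\label{global}
\|L\|+\|L'\|\le C,\qquad\|L-L'\|\le Ce^{-M/2},
\end{equation}
where $C$ does not depend on $M$.

\smallskip
\emph{Step 1: upper bound for $\tau_k$.} We show that
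\begin{equation}\label{few}
\text{for every }x<\hat x,\text{ whp }B^\T B\text{ has fewer than }k\text{ eigenvalues below }x .
\end{equation}
Fix $x\in(0,\hat x)$ and a large $M$. At most $n$ windows meet $\hat\cI$. By Corollary \ref{cor window}, each is bad with probability at most $e^{-W((1-\kappa)\beta+c)}$ for some $c>0$. If $\kappa\beta=0$, then whp none is bad. Otherwise $W\asymp\log n$, and the union of the bad windows has expected size $o(k)$. In both cases this union has whp fewer than $k$ points.

For $g\in\R^{\cI}$, extended by zero, let $y$ be the vector $\hat B^{-1}g$ with its coordinates beyond $n+m$ set to zero. It agrees with $B^{-1}g$ on $\cI$. By \eqref{decay}, applied to $\hat B$, the deleted part has norm $o_P(1)|g|$ uniformly in $g$. Hence $|\hat By|\le(1+o_P(1))|g|$.

Requiring $y$ to vanish on the bad windows imposes fewer than $k$ linear conditions on $g$. Under these conditions \eqref{cut} and \eqref{global} give
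\[
(1+o_P(1))|g|\ge(\sqrt x-CM^{-1/2})|y|\ge(\sqrt x-CM^{-1/2})|B^{-1}g| .
\]
Since $M$ and $x<\hat x$ are arbitrary, \eqref{few} follows. By interlacing, $\tau_k\le1/\hat x+o_P(1)$.

\smallskip
\emph{Step 2: lower bound for $\tau_k$.} Let $\beta>0$ and $x\in(\hat x,x_0)$. The set $\{1,\dots,n\}$ contains $n^{1-o(1)}$ windows separated from each other by a block, and their values $s(Q)$ are independent. For large $M$, Corollary \ref{cor window} shows that the number of bad ones is binomial with mean at least $n^{\kappa+c}$. So whp there are at least $k$.

Their minimizing vectors have disjoint supports, and so do the images of these vectors under $I-L'$. By \eqref{global}, on their span $V$ we have $|By|\le(\sqrt x+Ce^{-M/2})|y|$. The last $n$ rows of $B^{-1}$ map $By$ back to $y$ for $y\in V$. Hence $\tau_k\ge(\sqrt x+Ce^{-M/2})^{-2}$ whp. Together with Step 1, this gives $\tau_k\to1/\hat x$ in probability when $\beta>0$.

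\smallskip
\emph{Step 3: from $T$ to the sample covariance matrix.} Fix $x'\in(x_*,x_0)$. In an eigenbasis write $T=T_0\oplus T_1$, where $T_1$ contains the eigenvalues above $1/x'$. By Lemma \ref{lem bulk}, $T_1$ has size $j=o_P(n)$. Accordingly
\[
S_T=S_{T_0}+n^{-1}G_1T_1G_1^\T,
\]
where, given $L$, the matrix $G_1$ is $p\times j$ standard Gaussian and independent of $S_{T_0}$. Since $\tau_n\ge\|B\|^{-2}$, (W2) applies to $T_0$ and gives $\|S_{T_0}\|\to\Lambda(x_*)$.

Let $0<x<x_*$ and $\Gamma=(\Lambda(x)I-S_{T_0})^{-1}$. Whp $\Gamma$ is positive definite with bounded norm, and $n^{-1}\tr\Gamma\to x$ by (W1). Bernstein's inequality and a net of the unit sphere of $\R^j$ give $\|n^{-1}G_1^\T\Gamma G_1-xI\|\to0$ in probability. The number of eigenvalues of $S_T$ above $\Lambda(x)$ equals the number of eigenvalues of $n^{-1}T_1^{1/2}G_1^\T\Gamma G_1T_1^{1/2}$ above one. So for every $\eps>0$, whp,
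\[
\#\{i:\tau_i>1/x+\eps\}\le\#\{i:\lambda_i(S_T)>\Lambda(x)\}\le\#\{i:\tau_i>1/x-\eps\}.
\]
Also $\lambda_k(S_T)\ge\Lambda(x_*)-o_P(1)$ by (W1), because $k=o(n)$. The function $\Lambda$ is continuous and strictly decreasing on $(0,x_*]$. Steps 1 and 2 therefore give $\lambda_k(S_T)\to\Lambda(\min\{\hat x,x_*\})$, and Lemma \ref{lem rep} proves the first assertion.

\smallskip
\emph{Step 4: the case $(\log n)/W\to\infty$.} For any $x\in(0,x_0)$ and large $M$, the argument of Step 2 produces whp a bad window. Its minimizing unit vector $y$ can be chosen as a function of $L'$, so that $\E|(L-L')y|^2\le e^{-M}$. Letting $x\to0$ and $M\to\infty$ shows that $\tau_1\to\infty$ in probability. Finally $\lambda_1(S_T)\ge\tau_1|g|^2/n$ for a standard normal vector $g\in\R^p$.
\end{proof}

\begin{remark}
Taking $k=1$ shows that $\lambda_1\to\lambda_+$ if and only if $\beta\le\beta_*$. If $\beta_*<\beta<\infty$ and $\kappa<1-\beta_*/\beta$, then whp at least $n^\kappa$ eigenvalues are separated from the bulk. A rule that counts such eigenvalues as factors would report polynomially many of them in a model that has none.
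\end{remark}

\section{The fluctuations in the case when $\beta<\beta_*$}\label{sec fluct}

Below the threshold, the largest eigenvalues have Tracy--Widom fluctuations around an edge that depends on $L$. This edge is itself asymptotically normal. Put
\[
\sigma=(1-\theta)\big(\Lambda''(x_*)/2\big)^{1/3},
\]
and let $N$ be standard normal and independent of $(\chi_i)$.

\begin{theorem}\label{thm fluct}
Assume \eqref{regime} and $(\log n)/W\to\beta<\beta_*$. There are deterministic numbers $\mu_n\to\lambda_+$, a constant $v\in(0,\infty)$ and, on a suitable probability space, random variables $N_n$ such that for every fixed $k$
\begin{equation}\label{joint}
\Big(N_n,\ \frac{n^{2/3}}\sigma\Big(\lambda_i-\mu_n-\frac{vN_n}{\sqrt{nW}}\Big)_{i\le k}\Big)\stackrel D\longrightarrow\big(N,(\chi_i)_{i\le k}\big).
\end{equation}
In particular, the following limits hold in distribution.
\begin{enumerate}
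\item If $W/n^{1/3}\to\infty$, then $n^{2/3}(\lambda_i-\mu_n)_{i\le k}\to(\sigma\chi_i)_{i\le k}$.
\item If $W/n^{1/3}\to\omega\in(0,\infty)$, then $n^{2/3}(\lambda_i-\mu_n)_{i\le k}\to(\sigma\chi_i+v\omega^{-1/2}N)_{i\le k}$.
\item If $W/n^{1/3}\to0$, then $\sqrt{nW}(\lambda_i-\mu_n)_{i\le k}\to(vN,\dots,vN)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $L$ is restricted to $\cI$. By \eqref{norm}, every moment of $\|B\|$ is bounded. By \eqref{few} with $k=1$, there are $\eps\in(0,x_*)$ and $C_0$ such that whp
\begin{equation}\label{event}
(x_*+3\eps)I\le B^\T B\le C_0I .
\end{equation}
Thus (W2) applies to $T$ conditionally on $L$, with $x_T\to x_*$ and $\Lambda_T''(x_T)\to\Lambda''(x_*)$ in probability. It remains to study the random edge $\Lambda_T(x_T)$.

\smallskip
\emph{Step 1: a smooth version of the edge.} Let $\Pi$ be the coordinate projection onto $\{1,\dots,n\}$ in $\R^{\cI}$. Choose $\varphi\in C_c^\infty(\R)$ with $\varphi(s)=1/s$ on $[\eps,2C_0]$, and put
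\[
F(x)=\tr\Pi\,\varphi(B^\T B-x\Pi),\qquad|x-x_*|\le\eps .
\]
On the event \eqref{event} we have $F(x)=\tr T(I-xT)^{-1}$, that is, $\Lambda_T(x)=p/(nx)+F(x)/n$.

By Fourier inversion and Duhamel's formula, the map $Y\mapsto\tr\Pi\varphi(Y)$ on symmetric matrices has a gradient of operator norm at most $C$ and Hilbert--Schmidt norm at most $C\sqrt n$. Its second derivative in the directions $Y_1,Y_2$ is at most $C\|Y_1\|_{\HS}\|Y_2\|_{\HS}$. Since $\psi_k\le1/W$, the derivatives with respect to $(\xi_{ts})$ satisfy
\begin{equation}\label{deriv}
\begin{gathered}
|\nabla F|+|\nabla\partial_xF|\le C\|B\|\sqrt{n/W},\qquad\|\nabla^2F\|\le C(1+\|B\|^2)/W,\\
|\partial_{ts}^2F|\le C(1+\|B\|^2)\psi_{t-s},
\end{gathered}
\end{equation}
where $\partial_{ts}=\partial/\partial\xi_{ts}$. The Poincar\'e inequality shows that $F(x)$ and $\partial_xF(x)$ have variances $O(n/W)$.

The functions $F/n$ are uniformly bounded and uniformly Lipschitz in $x$. By Lemma \ref{lem bulk}, $\bar\Lambda_n(x)=p/(nx)+\E F(x)/n$ converges uniformly to $\Lambda(x)$ on $[x_*-\eps,x_*+\eps]$. Let $x_n$ minimize $\bar\Lambda_n$ there, and set
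\begin{equation}\label{centre}
\mu_n=(1-\theta)\bar\Lambda_n(x_n).
\end{equation}
Then $x_n\to x_*$, $\mu_n\to\lambda_+$, and $\bar\Lambda_n'(x_n)=0$ for large $n$. Hence $\Lambda_T'(x_n)=O_P((nW)^{-1/2})$. As $\Lambda_T''$ is bounded below near $x_*$, we obtain, writing $F=F(x_n)$ from now on,
\begin{equation}\label{edge}
\Lambda_T(x_T)=\bar\Lambda_n(x_n)+\frac{F-\E F}n+O_P\Big(\frac1{nW}\Big).
\end{equation}

Along indices with $W>\sqrt n$, both random terms in \eqref{edge} are $o_P(n^{-2/3})$. There \eqref{joint} holds for any $v$, with $N_n$ an independent standard normal variable. We may therefore assume $W\le\sqrt n$, so that $m=o(n)$.

\smallskip
\emph{Step 2: $(W/n)\Var F$ converges.} For a polynomial $f$ let $F_f=\tr\Pi f(B^\T B-x_n\Pi)$. Wick's formula writes $\Var F_f$ as a finite sum over connected multigraphs, with coefficients polynomial in $x_n$. Each vertex is summed over $\cI$ or over $\{1,\dots,n\}$, and each directed edge $(t,s)$ carries the factor $\psi_{t-s}\mathbf 1\{t>s\}$. Every graph has a cycle, because an edge that pairs the two traces is crossed exactly once by each of the two closed walks.

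A graph with $j$ independent cycles contributes $O(nW^{-j})$. For $j=1$, the contribution multiplied by $W/n$ is, up to $o(1)$, a Riemann sum for the kernel $\theta e^{-z}\mathbf 1\{z>0\}$. So $(W/n)\Var F_f$ converges, to a limit that does not depend on the sequence $W$. The Poincar\'e inequality and \eqref{norm} also give
\[
\limsup_{n\to\infty}\frac Wn\Var(F-F_f)\le C\sup_{|s|\le C}|\varphi'(s)-f'(s)|^2,
\]
with $C$ independent of $f$. The right side can be made arbitrarily small. Hence $(W/n)\Var F$ has a finite limit $v_0^2$.

\smallskip
\emph{Step 3: $v_0>0$.} Let $f_n(\rho)$ be the value of $n^{-1}\E F$ when $L$ is replaced by $\rho L$, with $x_n$ unchanged. For $\rho$ near one, the spectrum of the argument of $\varphi$ still lies whp in $[\eps,2C_0]$. Lemma \ref{lem bulk} gives $f_n(\rho)\to u_{\rho^2\theta}(x_*)$, where the subscript displays the parameter. The second derivative bound of Step 1 yields
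\[
|f_n''|\le Cn^{-1}\E\big[(1+\|L\|^2)\|L\|_{\HS}^2\big]\le C .
\]
It follows that $f_n'(1)\to2\theta\,\partial_\theta u_\theta(x_*)$.

This limit is positive. To see it, write the equation for $u$ as $x=h^{-2}-(uh)^{-1}$ with $h=1+\theta u$. At the solution, the $u$-derivative of the right side is $\theta\phi'(\hl)>0$. Its $\theta$-derivative is $(h-2u)/h^3$, which is negative because $x>0$ forces $u>h$.

Gaussian integration by parts now gives
\[
\sum_{s<t}\E\,\partial_{ts}^2F=\sum_{s<t}\E[\xi_{ts}\partial_{ts}F]=nf_n'(1)\ge2cn .
\]
By \eqref{deriv}, the terms with $t-s>MW$ contribute at most $Cne^{-M}$, which is below $cn$ for a large fixed $M$. There are at most $2nMW$ other terms. We apply Bessel's inequality to the orthonormal variables $(\xi_{ts}^2-1)/\sqrt2$, and then the Cauchy--Schwarz inequality. This gives
\[
\Var F\ge\frac12\sum_{0<t-s\le MW}\big(\E\,\partial_{ts}^2F\big)^2\ge\frac{c^2n}{4MW}.
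\]

\smallskip
\emph{Step 4: conclusion.} Chatterjee's second order Poincar\'e inequality \cite[Theorem 2.2]{Cha} applies to $C^2$ functions of independent standard normal variables with finite fourth moment. It bounds the total variation distance between $F$ and the normal law with the same mean and variance by
\[
2\sqrt5\,\frac{(\E|\nabla F|^4)^{1/4}\,(\E\|\nabla^2F\|^4)^{1/4}}{\Var F}.
\]
By \eqref{deriv} and Step 3, this is $O((nW)^{-1/2})$. Thus $N_n=v_0^{-1}\sqrt{W/n}\,(F-\E F)$ is asymptotically standard normal.

Put $v=(1-\theta)v_0$. By \eqref{edge},
\[
(1-\theta)\Lambda_T(x_T)=\mu_n+\frac{vN_n}{\sqrt{nW}}+o_P(n^{-2/3}).
\]
The variable $N_n$ is a function of $L$, while the conditional limit law in (W2) does not depend on $L$. Together with Lemma \ref{lem rep}, this proves \eqref{joint}.
\end{proof}

\begin{remark}
The Gaussian shift is common to the $k$ largest eigenvalues. Hence the gap ratio $(\lambda_1-\lambda_2)/(\lambda_2-\lambda_3)$, a statistic of the type used by Onatski \cite{Ona} to test for factors, has the same limit as for iid Gaussian data whenever $\beta<\beta_*$.
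\end{remark}

\begin{remark}
The quantities $\lambda_+$, $\beta_*$, $\sigma$ and the positions of the outliers are explicit. The centring $\mu_n$ is the expectation \eqref{centre}, and we have not evaluated it or $v$ in closed form. We have not determined the fluctuations for $\beta\ge\beta_*$. The Gaussian law of the noise is used in Lemma \ref{lem rep}.
\end{remark}

\end{document}
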